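\documentclass[10pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}

\allowdisplaybreaks

\begin{document}

\title{Posterior growth of the number of clusters in geometric stick-breaking mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The prior on the success probability of the geometric stick-breaking process controls the growth of the expected number of distinct values in a sample. We determine the posterior growth of this number, $K_n$, when the process is the mixing measure of a Gaussian location mixture. If the data come from a finite mixture, then $K_n/\log n$ converges to a constant given by an exact bin packing problem for the true weights. If the true mixing distribution has a continuous positive density on a compact interval, then $K_n$ is of exact order $(\log n)^2/\log\log n$. For almost every such density we also obtain the limiting constant, which is an explicit functional of the density relative to the arcsine law. Neither limit depends on the prior of the success probability, on the base measure or on the variance of the kernel. The main tool is a sharp threshold for the existence of quadrature formulae with geometric weights.
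\end{abstract}

\section{Introduction}
\label{sec:intro}

The geometric stick-breaking process of \citet{FMW10} is the discrete random probability measure
\begin{equation}\label{eq:G}
  G=\sum_{j\geq1}w_j\delta_{\theta_j},\qquad w_j=p(1-p)^{j-1}.
\end{equation}
The locations $\theta_j$ are independent and identically distributed (iid) from a base measure $H$, and they are independent of the random success probability $p$. Although one parameter determines all the weights, the process has full weak support when $p$ can be arbitrarily small \citep{BO14}. Its main use is as a mixing measure. We consider the Gaussian location mixture
\begin{equation}\label{eq:model}
  Y_i\mid z,\theta\overset{\text{ind}}{\sim}\mathrm{N}(\theta_{z_i},\sigma^2),\qquad
  z_i\mid p\overset{\text{iid}}{\sim}(w_j)_{j\geq1},
\end{equation}
with $\sigma$ known. The number of clusters $K_n$ is the number of distinct labels among $z_1,\dots,z_n$.

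The prior behavior of $K_n$ follows from the occupancy theory of \citet{Kar67}. Given $p$, it grows like $\log n/|\log(1-p)|$. \citet{DMP21} showed that averaging over $p$ gives $\E(K_n)\sim(\log n)^{m+2}/(m+2)!$ when $-\log p$ has a gamma distribution with shape $m+1$ and unit rate, and proposed this as a basis for prior elicitation. Inference on the clustering, however, rests on the posterior law of $K_n$. For geometric weights this law has been explored numerically. See \citet{DMMP20} for decreasing weights in mixture models, and \citet[Section 6.2]{GM23} for an example in which it sits far above the true number of components. We know of no asymptotic result for it.

More is known for Dirichlet and Pitman--Yor mixtures when the data come from a finite mixture. \citet{MH14} proved that $K_n$ is inconsistent for the number of components, and \citet{ALRZ23} showed that a prior on the concentration parameter restores consistency in some settings. The closest result to ours is due to \citet{Asc26}. He proved that, for a Dirichlet process with a sufficiently large concentration parameter $\alpha$, the posterior places $K_n$ between two constant multiples of $\alpha\log n$. In that case the posterior growth is of the same order as the prior growth and is governed by the prior parameter.

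In this paper we show that for geometric weights the growth is set by the data. Let the observations be iid from a Gaussian mixture with mixing distribution $G_0$. If $G_0$ has finitely many atoms, the posterior of $p$ concentrates at the largest value $p_*$ for which the geometric weights can be divided into groups whose sums are the weights of $G_0$. Consequently
$$K_n\sim\frac{\log n}{|\log(1-p_*)|},$$
cf.\ Theorem \ref{th:finite}. Our main result, Theorem \ref{th:main}, treats the nonparametric case in which $G_0$ has a continuous positive density $g$ on an interval, say $[-1,1]$. For every such $g$, the posterior order of $K_n$ is $(\log n)^2/\log\log n$. For almost every $g$,
$$K_n\sim\kappa\,\frac{(\log n)^2}{\log\log n},\qquad
  \kappa=\sup_{s>0}\frac{G_0\{x:\pi\sqrt{1-x^2}\,g(x)\leq s\}}{2s}.$$
For every $g$ the constant $\kappa$ is a lower bound, and we give an upper bound that tends to $\kappa$ as a Gaussian base measure becomes diffuse. The results hold for all beta priors on $p$ and for all the priors of \citet{DMP21}. Thus the choice that changes the power of $\log n$ in the prior mean does not affect the posterior limits.

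The mechanism is as follows. A sample of size $n$ determines about $D=\log n/\log\log n$ moments of $G_0$, so $G$ must be nearly a quadrature formula of degree $D$ for $G_0$. We show that such a formula exists when $1/p$ exceeds $\kappa D$ and does not exist below this threshold, to first order. Moreover, even very small atoms of $G$ must stay close to the support of $G_0$. This has a prior cost proportional to $D/p$ on the logarithmic scale, which drives $1/p$ down to the threshold. We do not know whether ``almost every'' can be replaced by ``every'', cf.\ Remark \ref{rem:ae}. Unknown kernel variance and multivariate data are not treated.
\medskip

{\it Layout of the paper.}\quad Section \ref{sec:2} reduces the problem to estimates of prior probabilities. Section \ref{sec:3} deals with finite mixtures. Section \ref{sec:4} constructs the quadrature formulae, and Section \ref{sec:5} uses them to prove the main theorem. The remaining proofs are in the Appendix.
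\medskip

{\it Notation.}\quad We put
$$\ell=\log n,\qquad M=\ell/\log\ell,\qquad N=1/p,\qquad \lambda=\lambda(p)=-\log(1-p).$$
The $\mathrm N(0,\sigma^2)$ density is $\phi$, and $f_\nu=\int\phi(\cdot-x)\nu(\dd x)$ for a signed measure $\nu$. The data are iid from $f_0=f_{G_0}$, with law $P_0$ and expectation $\E_0$. The prior on $(p,\theta,z)$ is $\Pi$. A sequence of events has \emph{high posterior probability} if its posterior probability tends to one in $P_0$-probability. We write $U_n\to c$ \emph{a posteriori} if $\{|U_n-c|<\eps\}$ has high posterior probability for each $\eps>0$. We use $d^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$ and $\|\psi\|_0^2=\int\psi^2/f_0$, so that $d^2(f,f')\le\|f-f'\|_1$ and $d(f,f_0)\leq\|f-f_0\|_0$. The Chebyshev polynomials are given by $T_k(\cos t)=\cos kt$. The constant $C$ may change from line to line, and inequalities are meant for large $n$.

\section{Posterior occupancy and small ball probabilities}
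\label{sec:2}

Throughout, $G_0$ has compact support and the prior satisfies the following assumption for some $b\geq1$.
\begin{itemize}
\item[(A)] The density of $p$ is at least $b^{-1}\{p(1-p)\}^b$. The base measure has a bounded, continuous and positive density $h$ on $\R$, and $H(|x|>a)\leq\exp(-a^{1/b})$ for large $a$.
\end{itemize}
Let $A=8b+2$ and define the neighborhoods
$$B_n^-=\{G:d^2(f_G,f_0)\leq1/(n\ell)\},\qquad B_n^+=\{G:d^2(f_G,f_0)\leq\ell^A/n\}.$$
Every sequence $G_n\in B_n^+$ converges weakly to $G_0$, because the Fourier transform of $\phi$ has no zeros. The first two parts of the next result use the standard methods of \citet{GGV00} and \citet{GV01}. The third part converts information on $p$ into information on $K_n$. The proof is in the Appendix.

\begin{proposition}\label{prop:reduce}
Suppose that $\Pi(B_n^-)\geq\exp(-\ell^3)$.
\begin{enumerate}
\item[(i)] The event $B_n^+\cap\{N\leq\ell^4\}$ has high posterior probability.
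\item[(ii)] If $\Pi(F_n\cap B_n^+)/\Pi(B_n^-)\to0$, then $F_n^c$ has high posterior probability.
\item[(iii)] For each $\eps>0$, with high posterior probability,
$$(1-\eps)\ell/\lambda\leq K_n\leq(1+\eps)\ell/\lambda+1.$$
\end{enumerate}
\end{proposition}

We need two facts about the Gaussian kernel. The first is a version of the estimation of moments by Hermite polynomials; see \citet{WY20}. The second controls Taylor expansions. Both are proved in the Appendix.

\begin{lemma}\label{lem:kernel}
There are constants $C_0$ and $C$, depending only on $b$, $\sigma$ and a bound on the support of $G_0$, with the following properties.
\begin{enumerate}
\item[(i)] Let $G\in B_n^+$ and let $G'$ be its restriction to $\{|x|\leq C_0\sqrt\ell\}$. Then $1-G'(\R)\leq\ell^C/n$ and
$$\Big|\int x^k\,\dd(G'-G_0)\Big|\leq n^{-1/2}\ell^C(C\ell)^{k/2},\qquad0\leq k\leq\ell.$$
\item[(ii)] For $R\geq1$, $|x|\leq R$ and $k\geq0$, we have $\|\phi^{(k)}(\cdot-x)\|_0\leq\e^{CR^2}(Ck)^{k/2}$.
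\end{enumerate}
\end{lemma}

\section{Finite mixing distributions}
\label{sec:3}

We say that a sequence of weights \emph{fills} a family of bins if the weights can be distributed among the bins so that each bin receives exactly its capacity. The following greedy argument is well known; for three bins and geometric weights see \citet[Lemma 1.4]{BMS04}.

\begin{lemma}\label{lem:greedy}
Let $(v_j)$ be a summable positive sequence with $\sum_{i\geq j}v_i\geq kv_j$ for all $j$. Then it fills any family of at most $k$ bins of total capacity $\sum_jv_j$.
\end{lemma}

\begin{proof}
Put $v_1,v_2,\dots$ in turn into the bin with the most free space. At step $j$ the total free space is $\sum_{i\geq j}v_i$, so $v_j$ fits. The total free space tends to zero.
\end{proof}

Let $G_0=\sum_{i=1}^ka_i\delta_{x_i}$, with distinct $x_i$ and positive $a_i$. Call $p\in(0,1]$ \emph{admissible} if the weights \eqref{eq:G} fill bins of capacities $a_1,\dots,a_k$. By Lemma \ref{lem:greedy}, every $p\leq1/k$ is admissible. The bin totals are jointly continuous in $p$ and in the assignment, which ranges over the compact space $\{1,\dots,k\}^{\mathbb N}$. Hence there is a largest admissible value $p_*$, and
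$$1/k\leq p_*\leq\max_ia_i.$$

\begin{theorem}\label{th:finite}
A posteriori,
$$p\to p_*\qquad\text{and}\qquad\frac{K_n}{\log n}\to\frac1{|\log(1-p_*)|}.$$
For $k=1$ we have $p_*=1$ and the second limit is zero.
\end{theorem}

\begin{proof}
We first show that, for each admissible $p'<1$,
\begin{equation}\label{eq:finlow}
  \Pi(B_n^-)\geq\exp\Big\{-(1+o(1))\frac{\ell^2}{16\lambda(p')}\Big\}.
\end{equation}
Let $j\mapsto i(j)$ be an assignment that fills the bins at $p'$, and call the smallest index in each bin its leader. Put $\eps=n^{-1/2}\ell^{-2}$ and $e_j=\theta_j-x_{i(j)}$. Require $|p-p'|\leq1/n$, which changes the bin totals by $O(1/n)$. For each of the $O(\ell)$ non-leaders with $w_j\geq n^{-2}$, require $|e_j|\leq\min\{1,(\eps/w_j)^{1/2}\}$. Given $p$, this has probability at least
$$\exp\Big\{-O(\ell)-\frac12\sum_j\log_+(w_j/\eps)\Big\}
  =\exp\Big\{-(1+o(1))\frac{\ell^2}{16\lambda(p')}\Big\}.$$
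The sum of $w_j|e_j|$ over these indices is $O(\sqrt\eps)$. Hence, with conditional probability at least $(\eps/C)^k$, the leaders fall so that in every bin the sum of $w_je_j$ over $w_j\geq n^{-2}$ is at most $\eps$ in absolute value. The leaders then have $e_j=O(\sqrt\eps)$, so the sum of $w_je_j^2$ over $w_j\geq n^{-2}$ is $O(\ell\eps)$.

Let $\hat G$ be obtained from $G$ by moving each atom with $w_j<n^{-2}$ to $x_{i(j)}$. A second order Taylor expansion and Lemma \ref{lem:kernel}(ii) give $\|f_{\hat G}-f_0\|_0=O(\ell\eps)$, while $\|f_G-f_{\hat G}\|_1=O(n^{-2})$. Thus $G\in B_n^-$. This proves \eqref{eq:finlow}, and Proposition \ref{prop:reduce} applies.

Next apply Lemma \ref{lem:kernel}(i) to the polynomial $P(x)=\prod_i(x-x_i)^2$, whose integral under $G_0$ is zero. On $B_n^+$ we get $w_jP(\theta_j)\leq n^{-1/2}\ell^C$ whenever $w_j\geq n^{-1/2}$. So, for a suitable $\eps'=n^{-1/2}\ell^{O(1)}$, each $\theta_j$ with $w_j\geq\eps'$ must lie in a set that depends only on $w_j$ and $n$ and has $H$-measure at most $(\eps'/w_j)^{1/2}$. Therefore, uniformly in $p\geq\ell^{-4}$,
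$$\Pi(B_n^+\mid p)\leq\exp\Big\{-\frac{\log^2(p/\eps')}{4\lambda(p)}\Big\}
  =\exp\Big\{-(1+o(1))\frac{\ell^2}{16\lambda(p)}\Big\}.$$
Since $\lambda$ is increasing, \eqref{eq:finlow} and Proposition \ref{prop:reduce} show that $p>p'-\eta$ with high posterior probability for each $\eta>0$. Take $p'=p_*$ if $k\geq2$, and let $p'\uparrow1$ if $k=1$.

Finally, $B_n^+\subset\{p<p_*+\eta\}$ for large $n$. Otherwise, along a subsequence, there would be $G_n\in B_n^+$ with $p_n\to p\geq p_*+\eta$. Assign each atom of $G_n$ to the nearest $x_i$. By weak convergence the bin totals tend to $a_1,\dots,a_k$. By compactness $p$ is admissible, a contradiction. The limit of $K_n$ now follows from Proposition \ref{prop:reduce}(iii).
\end{proof}

\begin{example}
For two components $p_*=\max(a_1,a_2)$, so $K_n\sim\log n/|\log\min(a_1,a_2)|$. For $k\ge2$ equal weights $p_*=1/k$, so $K_n\sim\log n/\log\{k/(k-1)\}$.

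For $k=3$, admissibility of $p$ means that $a=(a_1,a_2,a_3)$ lies in the Sierpi\'nski gasket with contraction ratio $1-p$ studied by \citet{BMS04}. The limit is then a discontinuous function of $a$. Indeed $p_*=0.9$ at $a=(0.9,0.09,0.01)$, whereas $p_*\leq2/3$ for Lebesgue almost every $a$. To see the latter, fix $q<1/3$. The vectors with $p_*\geq1-q$ are covered by $O(3^rq^{-r})$ discs of radius $q^r$, obtained by fixing the bins of the first $r$ weights and discretizing $p$. Their total area tends to zero as $r\to\infty$.
\end{example}

\section{Quadrature with geometric weights}
\label{sec:4}

From now on $G_0$ has a density on a compact interval. An affine change of variables preserves the form of the model and assumption (A), so we take the interval to be $[-1,1]$ and assume the following.
\begin{itemize}
\item[(B)] The density $g$ of $G_0$ is continuous on $[-1,1]$, and $g(x)\geq b_0^{-1}(1-x^2)^{b_0}$ for some $b_0\geq1$.
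\end{itemize}
Let $\omega$ be the arcsine law on $[-1,1]$, and put
\begin{equation}\label{eq:kappa}
  u(x)=\frac{\dd G_0}{\dd\omega}(x)=\pi\sqrt{1-x^2}\,g(x),\qquad
  \kappa=\kappa(g)=\sup_{s>0}\frac{G_0(u\leq s)}{2s}.
\end{equation}
Since $G_0(u\leq s)\leq s$, we have $0<\kappa\leq1/2$. Direct calculation gives $\kappa=1/\pi$ for the uniform law and $\kappa=1/4$ for the semicircle law.

For quadrature with equal or otherwise prescribed weights, the optimal size is known up to constant factors in considerable generality \citep{GP17,EEGGP21}. We need the exact constant for geometric weights. Applying Lemma \ref{lem:greedy} to the weights of a Gaussian quadrature gives a formula of degree $D$ when $N\geq D/2+1$. To lower $1/2$ to $\kappa$ we must fill more than $N$ bins. The next lemma, proved in the Appendix, shows that this is possible when the capacities are spread over many scales.

\begin{lemma}\label{lem:pack}
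Fix $C_1>0$ and let $N$ be large enough. Consider bins of two kinds with total capacity $Nw$. There are at most $N/200$ bins of the first kind. There are at most $C_1N$ bins of the second kind, their capacities lie in $(0,w]$, and at most $N/200$ of them have capacity in any interval $(x,2x]$. Then the weights $w(1-1/N)^{j-1}$, $j\geq1$, fill the bins in such a way that each bin of the second kind receives a weight of at least half its capacity.
\end{lemma}

\begin{proposition}\label{prop:quad}
Assume (B) and let $c>\kappa$. There is $A_0>0$ such that, for all large $D$ and all $N\in[cD,cD+1]$, one can find $\theta_j^*\in[-1,1]$, $j\geq1$, with
$$\max_{k\leq D}\Big|\sum_jw_jT_k(\theta_j^*)-\int T_k\,\dd G_0\Big|=O(2^{-\sqrt D}).$$
Moreover, each zero of $T_D$ equals $\theta_j^*$ for some $j$ with $w_j\geq D^{-A_0}$.
\end{proposition}

\begin{proof}
We use the variable $t=\arccos x\in[0,\pi]$. Then $\omega=\dd t/\pi$, $G_0=u\omega$, and the test functions are $\cos kt$. The function $u$ is continuous and vanishes exactly at $0$ and $\pi$. We place the large weights on lattices, starting where $u$ is largest, and pack the other weights into a quadrature formula for the remainder.

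\emph{Step 1: constants and a partition.} Choose $\eta\in(0,1)$ with $\kappa(1+\eta)^2\leq c$. Choose a small $s_0>0$ with $\omega(u\leq2s_0)<c/4000$, and put $\alpha=G_0(u<s_0)>0$. Let
$$v(t)=\vartheta\sin^{2m}t,$$
where first the integer $m$ is taken large and then $\vartheta>0$ small. By (B) we can ensure $v\leq u$. Last, take $\eps>0$ small. The requirements on $m$, $\vartheta$ and $\eps$ appear below, and none of these constants depends on $D$.

Divide $[0,\pi]$ into finitely many intervals of $G_0$-mass below $\eps$, on each of which $u$ and $u-v$ oscillate by less than $\eps$. Keep those on which $u\geq s_0$. Label them $E_1,\dots,E_I$ so that the numbers $u_i=\min_{E_i}(u-v)$ are nonincreasing. Note that $u_i\geq s_0-\vartheta\geq s_0/2$. Choose closed intervals $E_i'$ in the interior of $E_i$ with $\sum_i\omega(E_i\setminus E_i')<\eps$. Choose smooth functions $0\leq\chi_i\leq1$ supported in $E_i$ and equal to one on $E_i'$. Put
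$$a_i=u_i\,\omega(E_i'),\qquad r_i=1-\sum_{l<i}a_l.$$
Then $a_i<\eps$ and $r_{I+1}\geq\alpha$. Outside $E_1\cup\dots\cup E_{i-1}$ we have $u\leq u_i+\vartheta+\eps$, and $\sum_l\{G_0(E_l)-a_l\}\leq\vartheta+\eps+\eps\|u\|_\infty$. Hence \eqref{eq:kappa} gives, for small $\vartheta$ and $\eps$,
\begin{equation}\label{eq:hall}
  r_i\leq2\kappa(u_i+\vartheta+\eps)+\vartheta+\eps+\eps\|u\|_\infty\leq2\kappa(1+\eta)u_i.
\end{equation}

\emph{Step 2: the large weights.} Define
$$\bar w_i=\frac{a_i}{N\log(r_i/r_{i+1})}\in\Big[\frac{r_{i+1}}N,\frac{r_i}N\Big],\qquad
  \Delta_i=\frac{\pi\bar w_i}{u_i},\qquad
  \mu_i=\bar w_i\sum_{t\in\Delta_i\Z}\chi_i(t)\delta_t.$$
By \eqref{eq:hall}, $2\pi/\Delta_i\geq2u_iN/r_i\geq(1+\eta)D$. Poisson summation and the smoothness of $\chi_i$ therefore give
\begin{equation}\label{eq:poisson}
  \int\cos kt\,\dd(u_i\chi_i\omega-\mu_i)=O(D^{-2})\quad\text{uniformly in }|k|\leq(1+\eta/2)D.
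\end{equation}
The set $E_i'\cap\Delta_i\Z$ has $N\log(r_i/r_{i+1})+O(1)$ points. List these sets in order of $i$ as $t_1,\dots,t_{j_0}$, and place $w_j$ at $t_j$. If $t_j\in E_i'$, then $Nw_j=(1-1/N)^{j-1}$ is within $O(1/N)$ of $[r_{i+1},r_i]$, so $|w_j-\bar w_i|\leq2\eps/N$. Also $w_{j_0+1}\geq\alpha/(2N)$. We have the identity
\begin{equation}\label{eq:decomp}
  G_0=\sum_{j\leq j_0}w_j\delta_{t_j}+\mu_0+(v\omega+\nu),\qquad\nu=\nu'+\nu'',
\end{equation}
where
\begin{align*}
  \mu_0&=(u-v)\Big(1-\sum_i\chi_i\Big)\omega+\sum_i\mu_i|_{E_i\setminus E_i'},\\
  \nu'&=\sum_i\Big\{(u-v-u_i)\chi_i\omega+\sum_{t_j\in E_i'}(\bar w_i-w_j)\delta_{t_j}\Big\},\qquad
  \nu''=\sum_i(u_i\chi_i\omega-\mu_i).
\end{align*}

\emph{Step 3: bins for $\mu_0$.} The measure $\mu_0$ is nonnegative and has bounded mass. It is supported on a fixed finite union of intervals of total length at most $\pi c/2000$. On one of them, of length $\Delta$, put $q=\lceil\e\Delta D+\sqrt D\rceil$. By Carath\'eodory's theorem we can replace $\mu_0$ there by at most $q$ atoms with the same moments in $t$ of orders $0,\dots,q-1$. For $k\leq D$, the Taylor remainder of $\cos kt$ about the midpoint is at most $(D\Delta/2)^q/q!\leq2^{-q}$. So the replacement preserves the mass and changes the integrals of the test functions by $O(2^{-\sqrt D})$. It uses at most $\e\pi cD/2000+O(\sqrt D)\leq N/200$ atoms in all. These are the bins of the first kind.

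\emph{Step 4: bins for $v\omega+\nu$.} Let $\psi$ be smooth and even, equal to one on $[-1,1]$ and to zero outside $[-1-\eta/2,1+\eta/2]$. Put
$$S\nu(t)=\sum_{k\in\Z}\psi(k/D)\cos kt\int\cos ks\,\nu(\dd s).$$
The measures $\nu$ and $(S\nu)\omega$ give the same integral to $\cos kt$ for $0\le k\leq D$. By Poisson summation, for every $r$ and every signed measure $\nu$ on $[0,\pi]$,
\begin{equation}\label{eq:local}
  |S\nu(t)|\leq C_r\int D(1+D|t-s|)^{-r}\,|\nu|(\dd s).
\end{equation}
Since $\Delta_i\geq\pi\alpha/(N\|u\|_\infty)$, the measure $|\nu'|$ gives mass at most $C\eps/D$ to each interval of length $1/D$, with $C$ independent of $m$, $\vartheta$ and $\eps$. Thus $|S\nu'|\leq C\eps$, and $S\nu''=O(1/D)$ by \eqref{eq:poisson}. For $\eps$ small enough this gives $|S\nu|\leq v/2$ on $\{u\geq s_0/2\}$. Elsewhere \eqref{eq:local} gives $S\nu=O(D^{-2m-1})$, because $\nu$ has bounded total variation and is supported in $\{u\geq s_0\}$.

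Let $\tau_l=(l-\frac12)\pi/(3D)$ for $1\leq l\leq3D$. Since $v(\tau_l)\geq\vartheta(3D)^{-2m}$, we have $|S\nu(\tau_l)|\leq v(\tau_l)/2$ for every $l$. Place at $\tau_l$ a bin of the second kind with capacity
$$\frac{v(\tau_l)+S\nu(\tau_l)}{3D}\in\Big[\frac{v(\tau_l)}{6D},\frac{v(\tau_l)}{2D}\Big].$$
The midpoint rule with nodes $\tau_l$ is exact for cosine polynomials of degree below $6D$. So these bins reproduce exactly the integrals of $\cos kt$, $0\le k\leq D$, under $v\omega+\nu$.

\emph{Step 5: the small weights.} By \eqref{eq:decomp}, the total capacity of all bins is $\sum_{j>j_0}w_j=Nw_{j_0+1}$. If $\vartheta<\alpha/(2c)$, the capacities of the second kind are at most $w_{j_0+1}$. Restricting such a capacity to $(x,2x]$ confines $\sin\tau_l$ to an interval whose endpoints have ratio at most $6^{1/(2m)}$. This confines $\tau_l$ to two intervals of length $O(m^{-1/2})$. For large $m$ they contain at most $N/200$ nodes.

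Lemma \ref{lem:pack} now applies to $(w_j)_{j>j_0}$. Place each of these weights at the location of its bin. The first claim follows from \eqref{eq:decomp}. The zeros of $T_D$ are the points $\cos\tau_{3i-1}$, so the second claim holds with $A_0=2m+2$.
\end{proof}

\section{Continuous mixing distributions}
\label{sec:5}

The base measure enters the estimates through the quantities
$$\Lambda(s)=-\log H([-\cosh s,\cosh s]),\qquad J=\int_0^\infty\Lambda(s)\,\dd s,\qquad
  \beta=\log\frac{2\|h\|_\infty}{H([-1,1])}.$$
By (A), $\Lambda$ is bounded and decreasing, $0<J<\infty$ and $\beta\geq0$. To give a meaning to ``almost every density'' we use the random smooth function
$$\xi=\sum_{k\geq1}\e^{-\sqrt k}\,\xi_kP_k,$$
where the $P_k$ are the Legendre polynomials and the $\xi_k$ are iid uniform on $[-1,1]$. This function has integral zero on $[-1,1]$ and is bounded there by a fixed constant.

\begin{theorem}\label{th:main}
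Assume (A).
\begin{enumerate}
\item[(i)] For every density $g$ satisfying (B) and every $\eps>0$, with high posterior probability,
$$\kappa-\eps\leq\frac{\log\log n}{(\log n)^2}\,K_n\leq\kappa+\frac{\beta+1/\kappa}{2J}+\eps.$$
\item[(ii)] Let $g_0$ be any continuous function on $[-1,1]$ with integral one, and let $\tau>0$. For almost every $\xi$ such that $g=g_0+\tau\xi$ is positive on $[-1,1]$,
$$\frac{\log\log n}{(\log n)^2}\,K_n\to\kappa(g)\quad\text{a posteriori.}$$
\end{enumerate}
The same statements hold for $\log\log n/(p\log n)$.
\end{theorem}

Part (ii) says that the limit holds for a prevalent set of positive continuous densities, in the sense of \citet{HSY92}. If $H=\mathrm N(0,s^2)$, then $\beta\to0$ and $J\to\infty$ as $s\to\infty$, so the two bounds in (i) merge.

For the proof, fix $\delta\in(0,1/2)$ and put
$$D=\lceil(1+\delta)M\rceil,\qquad D'=2\lfloor(1-\delta)M/2\rfloor,\qquad
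  \zeta(x)=\operatorname{arccosh}\max(|x|,1).$$
Note that $|T_k|\leq\e^{k\zeta}$ and $H(\zeta\leq s)=\e^{-\Lambda(s)}$. We shall see that the data determine the moments of order up to $D'$ and are insensitive to those of order above $D$. The first fact leads to the following constraints.

\begin{proposition}\label{prop:constraints}
Assume (B), and let $\mathcal E_n$ be the event that $w_j\e^{D'\zeta(\theta_j)}\leq6$ for all $j$ with $w_j\geq n^{-1/2}$.
\begin{enumerate}
\item[(i)] We have $B_n^+\subset\mathcal E_n$ for $n\geq n_0$, with $n_0$ independent of $g$. For each $c>0$, uniformly in $cM\leq N\leq\ell^4$,
$$\Pi(\mathcal E_n\mid p)=\exp\{-(J+o(1))ND'\}.$$
\item[(ii)] Uniformly on $B_n^+$, $N\geq(\kappa-o(1))D'$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $P$ be a polynomial of degree at most $D'$ that is nonnegative on $\R$ and bounded by $5$ on $[-1,1]$. Its coefficients are bounded by $C^{D'}=n^{o(1)}$, and $(C\ell)^{D'/2}=n^{(1-\delta)/2+o(1)}$. So, by Lemma \ref{lem:kernel}(i), on $B_n^+$
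\begin{equation}\label{eq:atom}
  w_jP(\theta_j)\leq\int P\,\dd G_0+n^{-\delta/3}\qquad\text{if }|\theta_j|\leq1\text{ or }w_j\geq n^{-1/2}.
\end{equation}

(i) Take $P=1+T_{D'}$, which is at least $\e^{D'\zeta}/2$ outside $[-1,1]$. This gives the inclusion. Next, $-\log\Pi(\mathcal E_n\mid p)$ is the sum of $\Lambda(s_j)$ over $w_j\geq n^{-1/2}$, where $s_j=\{\log(6N)+(j-1)\lambda\}/D'$. The first $s_j$ tends to zero, the last tends to infinity, and the spacing is $(1+o(1))/(ND')$. Comparison with the integral of $\Lambda$ gives the formula.

(ii) We use the classical bound on quadrature weights by the Christoffel function. Put $m=D'/2$ and $Q_x(y)=1+2\sum_{k=1}^mT_k(x)T_k(y)$. In the angle variable this is the average of two Dirichlet kernels. Hence, uniformly for $x$ in a compact subset of $(-1,1)$, we have $\int Q_x^2\,\dd\omega=Q_x(x)=m+O(1)$, and $Q_x=O(1)$ on $[-1,1]$ outside any fixed neighborhood of $x$. The polynomial $P=Q_x^2/Q_x(x)^2$ is bounded by $5$ on $[-1,1]$, and continuity of $u$ gives $\int P\,\dd G_0=(u(x)+o(1))/m$.

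Fix $s,\eta>0$ and let $U=\{x:|x|<1-\eta,\ u(x)<s\}$. By \eqref{eq:atom} with $x=\theta_j$, every atom in $U$ has weight at most $(s+o(1))/m$. The geometric weights not exceeding $w$ add up to at most $Nw$. Since $U$ is open, weak convergence yields
$$G_0(U)-o(1)\leq G(U)\leq N(s+o(1))/m.$$
Let $\eta\downarrow0$ and take the supremum over $s$.
\end{proof}

We must compare $\Pi(B_n^+\mid p)$ with $\Pi(B_n^-)$ on the scale $\e^{M^2}$. Both contain a volume factor that is much smaller than $\e^{-M^2}$. We isolate this factor so that it cancels without being evaluated. Define
$$\rho(\psi)=\int\frac{\psi^2}{f_0+|\psi|}.$$
This functional is even and convex, and $\rho(2\psi)\le4\rho(\psi)$. Hence $\rho(\psi+\psi')\leq2\rho(\psi)+2\rho(\psi')$. Also, for any density $f$,
\begin{equation}\label{eq:rho}
  \rho(\psi)\leq\min(\|\psi\|_0^2,\|\psi\|_1),\qquad
  \tfrac14\rho(f-f_0)\leq d^2(f,f_0)\leq2\rho(f-f_0).
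\end{equation}
For a signed measure $\nu$ let $y(\nu)=(\int T_k\,\dd\nu)_{k=1}^D$. For $y\in\R^D$, the measure $\nu_y=2\sum_ky_kT_k\,\omega$ has mass zero and $y(\nu_y)=y$. Put
$$\Psi y=f_{\nu_y},\qquad\cC=\{y\in[-1,1]^D:\rho(\Psi y)\leq1/n\},\qquad V=\operatorname{vol}(\cC).$$
By Lemma \ref{lem:kernel}(ii), $\|\Psi y\|_0\leq CD|y|_\infty$, so $V\geq n^{-D}$. By convexity, for $t\geq1$,
\begin{equation}\label{eq:scale}
  |y|_\infty\leq t\ \text{ and }\ \rho(\Psi y)\leq t/n\quad\text{imply}\quad y\in t\,\cC.
\end{equation}

\begin{lemma}\label{lem:trunc}
Let $R=\exp\sqrt{\log\ell}$. Uniformly over differences $\nu$ of two probability measures on $[-R,R]$, we have $\rho(f_\nu-\Psi y(\nu))\leq n^{-1-\delta+o(1)}$.
\end{lemma}

\begin{proof}
The measure $\nu-\nu_{y(\nu)}$ annihilates polynomials of degree at most $D$, and its total variation is at most $2+4D(2R)^D=n^{o(1)}$. By Lemma \ref{lem:kernel}(ii), the Taylor polynomial of degree $D$ of $x\mapsto\phi(\cdot-x)$ has error on $[-R,R]$, in the norm $\|\cdot\|_0$, at most
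$$\frac{R^{D+1}}{(D+1)!}\,\e^{CR^2}(CD)^{(D+1)/2}=n^{-(1+\delta)/2+o(1)}.$$
Now apply \eqref{eq:rho}.
\end{proof}

\begin{proposition}\label{prop:lower}
Under (B), $\Pi(B_n^-)\geq V\exp\{-(J\kappa+o(1))D^2\}$.
\end{proposition}

\begin{proof}
Fix $c>\kappa$. By (A), the event $N\in[cD,cD+1]$ has probability at least $D^{-C}$. Condition on such an $N$ and take $(\theta_j^*)$ from Proposition \ref{prop:quad}. Let $j_1,\dots,j_D$ be indices with $w_{j_i}\geq D^{-A_0}$ and $\theta_{j_i}^*=\cos t_i$, where $t_i=(i-\frac12)\pi/D$. We reserve these atoms to correct the moments. Put $\eps=D^{-2A_0-12}$ and impose on the other atoms the conditions
\begin{align*}
  &|\theta_j|\leq1\ \text{ and }\ |\theta_j-\theta_j^*|\leq\eps &&\text{if }w_j\geq\eps,\\
  &|\theta_j|\leq R\ \text{ and }\ w_j\e^{D\zeta(\theta_j)}\leq\eps &&\text{if }n^{-2}\leq w_j<\eps.
\end{align*}
The first line concerns $O(D\log D)$ atoms and has probability at least $\exp\{-O(D\log^2D)\}$. The second line concerns at most $2N\ell+1$ atoms. Its two conditions define nested intervals, and $H(|x|>R)\leq1/\ell$. Its probability is therefore at least
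$$(1-1/\ell)^{2N\ell+1}\exp\Big\{-\sum_{w_j<\eps}\Lambda\Big(\frac{\log(\eps/w_j)}D\Big)\Big\}\geq\exp\{-JND-O(D)\}.$$
Let $\hat G$ be $G$ with each atom of weight below $n^{-2}$ moved to $\theta_j^*$. Then
$$y(\hat G-G_0)=y^0+\Phi(\theta_{j_1},\dots,\theta_{j_D}),\qquad
  \Phi_k(x)=\sum_iw_{j_i}\{T_k(x_i)-T_k(\cos t_i)\},$$
where $y^0$ does not involve the reserved atoms. Since $|T_k'|\leq D^2$ on $[-1,1]$,
$$|y^0|_\infty\leq D^2\eps+2(2N\ell+1)\eps+O(2^{-\sqrt D})\leq D^3\eps.$$

The derivative of $\Phi$ at $x^*=(\cos t_i)_i$ has entries $kw_{j_i}\sin(kt_i)/\sin t_i$. The rows of the matrix $(\sin kt_i)_{k,i}$ are orthogonal, with squared norms at least $D/2$. So the inverse of this derivative has norm at most $D^{A_0+1}$ as an operator for $|\cdot|_\infty$. Since $|T_k''|\leq D^4$, the derivative is $D^4$-Lipschitz on $[-1,1]^D$. The contraction principle, applied on the cube of radius $D^{-A_0-6}$ about $x^*$, shows that $\Phi([-1,1]^D)$ contains the cube of radius $D^{-2A_0-8}$ about zero. In particular it contains $\eps\,\cC-y^0$.

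The Jacobian of $\Phi$ is at most $D^{3D}$ in absolute value. By the area formula, the conditional probability that $y(\hat G-G_0)\in\eps\,\cC$ is at least
$$\Big(\min_{[-1,1]}h\Big)^DD^{-3D}\eps^DV=V\e^{-O(D\log D)}.$$
On this event, convexity of $\rho$, Lemma \ref{lem:trunc} and \eqref{eq:rho} give
$$d^2(f_G,f_0)\leq C\big(\eps/n+n^{-1-\delta/2}+Nn^{-2}\big)\leq1/(n\ell).$$
Multiply the probabilities and let $c\downarrow\kappa$.
\end{proof}

The last ingredient, needed only for part (i) of the theorem, bounds the density of a random moment vector. It is proved in the Appendix.

\begin{lemma}\label{lem:density}
Let $L=D(D+3)/2$. Given $p$, the vector $y(\sum_{j\leq L}w_j\delta_{\theta_j})$ has a density bounded by
$L^{2D}\,w_L^{-D}\,\|h\|_\infty^D\,(2\|h\|_\infty)^{D(D-1)/2}.$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
Proposition \ref{prop:lower} and $V\geq n^{-D}$ show that Proposition \ref{prop:reduce} applies. Since $\delta$ is arbitrary, Proposition \ref{prop:constraints}(ii) gives $N\geq(\kappa-\eps)M$ with high posterior probability. Then $\lambda N\to1$, and so $K_n/(N\ell)\to1$, a posteriori. It remains to exclude the events
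$$F_n(c)=\{cM\leq N\leq\ell^4\}$$
for the relevant values of $c$.

(i) Fix $c>\kappa+(\beta+1/\kappa)/(2J)$ and condition on a value of $p$ in $F_n(c)$. Constants may depend on $c$ but not on $\delta$. We have
\begin{equation}\label{eq:wL}
  \log(1/w_L)\leq\frac{D^2}{2cM}+o(M).
\end{equation}
So on $\mathcal E_n$ the first $L$ atoms satisfy $\zeta(\theta_j)\leq C$ and $w_j\e^{D\zeta(\theta_j)}\leq6\e^{C(D-D')}$.

Condition also on $(\theta_j)_{j>L}$. Suppose that two choices of the first $L$ atoms give measures $G$ and $\tilde G$ in $B_n^+$. Then $\nu=G-\tilde G$ satisfies $|y(\nu)|_\infty\leq\e^{C\delta M}$. Moreover $\rho(\Psi y(\nu))\leq C\ell^A/n$, by \eqref{eq:rho} and Lemma \ref{lem:trunc}. By \eqref{eq:scale}, the event $B_n^+$ thus confines the vector in Lemma \ref{lem:density} to a translate of $\e^{C\delta M}\cC$, which has volume $V\e^{O(\delta)M^2}$.

The conditions that $\mathcal E_n$ imposes on $(\theta_j)_{j>L}$ have probability at most $\Pi(\mathcal E_n\mid p)/H([-1,1])^L$. Combining this with Proposition \ref{prop:constraints}(i), Lemma \ref{lem:density} and \eqref{eq:wL}, we obtain, uniformly on $F_n(c)$,
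$$\Pi(B_n^+\mid p)\leq V\exp\Big\{\Big(-Jc+\frac\beta2+\frac1{2c}+O(\delta)\Big)M^2\Big\}.$$
By the choice of $c$, $J(c-\kappa)>\beta/2+1/(2c)$. For small $\delta$, Proposition \ref{prop:lower} therefore gives $\Pi(F_n(c)\cap B_n^+)/\Pi(B_n^-)\to0$. Proposition \ref{prop:reduce}(ii) completes the proof of (i).

(ii) Fix rational $c>0$ and $\delta$, and an integer $r\geq1$. Let $\Omega_r=\{\xi:\min g\geq1/r\}$. On $\Omega_r$ the densities $g$ are within constant factors of the uniform density. Hence so are the corresponding $f_0$ and $\rho$. By \eqref{eq:scale}, the volumes $V$ are then within a factor $C^D=\e^{o(M^2)}$ of the volume $V_*$ of the set $\cC_*$ that belongs to the uniform density.

Fix $G$, and suppose that it lies in the sets $B_n^+$ of two densities $g$ and $\tilde g$ from $\Omega_r$. By \eqref{eq:rho}, Lemma \ref{lem:trunc} and \eqref{eq:scale}, their moment vectors differ by an element of $\ell^{A+1}\cC_*$. This set has volume $V_*\e^{o(M^2)}$. On the other hand, $y(G_0)$ is an affine triangular function of $(\xi_1,\dots,\xi_D)$. Its diagonal coefficients are
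$$\tau\e^{-\sqrt k}\int_{-1}^1T_kP_k\,\dd x\geq\frac{\tau\e^{-\sqrt k}}{2k+1},$$
because $T_k$ has leading coefficient $2^{k-1}$, that of $P_k$ is at most $2^k$, and $\int P_k^2=2/(2k+1)$. So $y(G_0)$ has a density bounded by $\e^{O(D^{3/2})}$. It follows that, uniformly in $G$,
$$\Pr\nolimits_\xi(\Omega_r,\ G\in B_n^+)\leq V_*\e^{o(M^2)}.$$
This probability is zero unless $\mathcal E_n$ holds, and $\mathcal E_n$ does not depend on $\xi$. Fubini's theorem and Proposition \ref{prop:constraints}(i) give
$$\E_\xi\big[\mathbf 1_{\Omega_r}\Pi(F_n(c)\cap B_n^+)\big]\leq V_*\exp\{-(Jc(1-\delta)+o(1))M^2\}.$$
Since $\sum_n\e^{-\delta M^2/2}<\infty$, Markov's inequality and the Borel--Cantelli lemma show that, for almost every $\xi\in\Omega_r$ and all large $n$,
$$\Pi(F_n(c)\cap B_n^+)\leq V\exp\{-(Jc(1-\delta)-\delta)M^2\}.$$
Discard the null sets for all $c$, $\delta$ and $r$. Given a remaining $\xi$ and a rational $c>\kappa(g)$, choose $\delta$ with $Jc(1-\delta)-\delta>J\kappa(g)(1+\delta)^2$. Propositions \ref{prop:lower} and \ref{prop:reduce}(ii) then exclude $F_n(c)$.
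\end{proof}

\begin{remark}\label{rem:ae}
The gap in part (i) allows for the possibility that, for particular values of $p$, the prior density of the moment vector has a peak of relative height $\e^{cM^2}$ at the moments of $G_0$. Part (ii) shows that an arbitrarily small smooth perturbation of a positive $g$ avoids such peaks. We have not proved that exceptional densities exist, nor that a given density, such as the uniform, is not exceptional. The order of growth and the lower bound $\kappa$ have no exceptions.
\end{remark}

\appendix
\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:reduce}}

For an event $F$ concerning $(p,\theta,z)$, put
$$I(F)=\int_F\prod_{i\leq n}\frac{\phi(Y_i-\theta_{z_i})}{f_0(Y_i)}\,\dd\Pi.$$
The posterior is $I$ normalized, and $\E_0I(F)=\Pi(F)$. For $G\in B_n^-$, the $n$-fold products of $f_G$ and $f_0$ are at $L^1$ distance at most $2\sqrt n\,d(f_G,f_0)\leq2\ell^{-1/2}$. Hence $I(B_n^-)/\Pi(B_n^-)\to1$ in probability. So any event of prior probability $o(\Pi(B_n^-))$ has vanishing posterior probability. In particular, (ii) follows from (i).

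(i) Let $\mathcal F=\{G:G(|x|>\ell^{4b})\leq n^{-2}\}$. By Markov's inequality $\Pi(\mathcal F^c)\leq n^2\e^{-\ell^4}$, so $\mathcal F^c$ can be ignored. Since $\|\phi^{(r)}\|_1\leq\sigma^{-r}\sqrt{r!}$, Taylor's formula puts each $f_G$ with $G\in\mathcal F$ within $L^1$ distance $2n^{-2}$ of the span of $\phi,\dots,\phi^{(r-1)}$, for some $r=O(\ell^{8b})$. These densities can thus be covered by $(Cn)^r$ Hellinger balls of radius $n^{-1/2}$.

For each such ball that contains some $f_G$ with $G\notin B_n^+$, there is a test of $f_0$ against the ball with both error probabilities at most $\exp(-\ell^A/C)$ \citep[Section 7]{GGV00}. The maximum $\varphi_n$ of these tests satisfies $\E_0\varphi_n\to0$ and
$$\E_0[(1-\varphi_n)I(\mathcal F\setminus B_n^+)]\leq\exp(-\ell^A/C)=o(\Pi(B_n^-)).$$
So $B_n^+$ has high posterior probability.

Let $U=(-a,a)$ contain the support of $G_0$. Then $G(U)\to1$ uniformly on $B_n^+$, while $H(U)<1$. Since $\sum_jw_j^2\leq p$, Hoeffding's inequality gives $\Pi(B_n^+\mid p)\leq\e^{-N/C}$. This excludes $N>\ell^4$.

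(iii) The prior probability that some $j$ with $w_j\geq n^{-1+\eps/2}$ is missing from $z_1,\dots,z_n$ is at most $n\exp(-n^{\eps/2})=o(\Pi(B_n^-))$. When $N\leq\ell^4$ there are at least $(1-\eps)\ell/\lambda$ such indices. This gives the lower bound.

On $B_n^+$ we have $f_G(y)\geq\phi(|y|+a)/2$. Given the data and $(p,\theta)$, the probability that some label exceeds $j$ is therefore at most
$$2\phi(0)\e^{-\lambda j}\sum_{i\leq n}\frac1{\phi(|Y_i|+a)}.$$
With $P_0$-probability tending to one, $\max_i|Y_i|\leq C\sqrt\ell$. On that range $f_0(y)/\phi(|y|+a)\leq n^{o(1)}$. By Markov's inequality, the sum is at most $n^{1+\eps/2}$ with probability tending to one. Take $j=\lceil(1+\eps)\ell/\lambda\rceil$. \qed

\subsection*{Proof of Lemma \ref{lem:kernel}}

Let $Z$ be standard normal, so that $\E|Z|^r\leq r^{r/2}$ for $r\geq1$. Put $\mathrm{He}_k(y)=\E(y+\mathrm i\sigma Z)^k$. Then $\int\mathrm{He}_k(y)\phi(y-x)\,\dd y=x^k$ and $\phi^{(k)}=(-\sigma^2)^{-k}\mathrm{He}_k\,\phi$.

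(i) Choose $a=C_0\sqrt\ell$ with $P_0(|Y_1|>a)\leq1/n$. Then
$$G(|x|>a)\leq2\int_{|y|>a}f_G\leq4/n+4d^2(f_G,f_0).$$
This proves the first claim and gives $d^2(f_{G'},f_0)\leq C\ell^A/n$. For $|x|\leq a$ and $k\leq\ell$, the inequalities of Jensen and Minkowski give
$$\int\mathrm{He}_k^2\,\phi(\cdot-x)\leq(a+2\sigma\sqrt{2k})^{2k}\leq(C\ell)^k.$$
The second claim follows from
$$\Big|\int\mathrm{He}_k\,(f_{G'}-f_0)\Big|\leq d(f_{G'},f_0)\Big\{2\int\mathrm{He}_k^2\,(f_{G'}+f_0)\Big\}^{1/2}.$$

(ii) Since $G_0$ has compact support, $\phi(y-x)/f_0(y)\leq\exp\{CR(|y-x|+R)\}$. So the squared norm is at most $\sigma^{-4k}\E[\mathrm{He}_k(\sigma Z)^2\e^{CR(|Z|+R)}]$. Apply the Cauchy--Schwarz inequality and $\E\,\mathrm{He}_k(\sigma Z)^4\leq(Ck)^{2k}$. \qed

\subsection*{Proof of Lemma \ref{lem:pack}}

For $s\geq0$, call $(2^{-s-1}w,2^{-s}w]$ scale $s$. Each scale contains $N\log2+O(1)$ weights. Let $Q=\max(7,\lceil200C_1\rceil)$. We fill the bins of the second kind one after another, each by infinitely many steps. A step \emph{visits} scale $s$ if the free space $r$ of the bin lies in that scale when the step begins.

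In such a step, let $s'$ be a scale among $s+Q+1,\dots,s+2Q$ that has been visited least so far, and put $t=\frac342^{-s'}w$. Then $t<0.01r$. For a weight $x\in[0.55r,0.7r]$, let $x'$ be the largest weight not exceeding $r-t-x$. We have
$$r/4<x'\leq0.45r,\qquad0\leq r-t-x-x'\leq r/(2N).$$
There are at least $0.24N-O(1)$ choices of $x$. Any two differ by at least $0.55r/N$, so the pairs $\{x,x'\}$ are disjoint. Put into the bin a pair of which neither member has been used. The new free space lies in $[t,t+r/(2N)]$, which is contained in scale $s'$ when $N\geq2^{2Q+1}$.

We check that an unused pair always exists. Each bin visits at most one of any $Q$ consecutive scales. So $s'$ has had at most $C_1N/Q\leq N/200$ visits when it is chosen. Counting also the first steps of the bins, no scale is ever visited more than $N/100+1$ times. A visit to scale $s$ uses two weights from the scales $s,s+1,s+2$. Hence at most $10(N/100+1)$ weights from these three scales are ever used, which is fewer than the number of pairs.

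In this way every bin of the second kind is filled exactly, and its first weight exceeds half its capacity. Each scale loses at most $6(N/100+1)$ weights, so it keeps at least $N/2$. An unused weight $x$ is therefore followed by unused weights of total at least $(N/2)(x/4)$, from the next scale alone. The sum of the unused weights equals the total capacity of the first kind, and Lemma \ref{lem:greedy} finishes the proof. \qed

\subsection*{Proof of Lemma \ref{lem:density}}

We use the inequality of \citet{Pol28}: if $P$ is a monic polynomial of degree $D$, then $\{x\in\R:|P(x)|\leq t\}$ has Lebesgue measure at most $4t^{1/D}$.

For a set $I$ of $D$ indices, let $W_I$ be the product of $|\theta_i-\theta_j|$ over pairs $i<j$ in $I$. For a larger index set $S$, let $W_S^*=\max_{I\subset S}W_I$. Suppose that $I$ attains this maximum, and put $P(x)=\prod_{i\in I}(x-\theta_i)$. For $j\in S\setminus I$, replacing $\theta_i$ by $\theta_j$ does not increase the product, so $|P(\theta_j)|/|\theta_j-\theta_i|\leq|P'(\theta_i)|$. Multiplying over $i\in I$ gives $|P(\theta_j)|^{D-1}\leq W_I^2$.

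Write $q=D(D-1)/2$. Given $(\theta_i)_{i\in I}$, the last event has probability at most $4\|h\|_\infty W_I^{1/q}$ for each $j$. If $|S|=D+q=L-D$, there are $q$ such indices $j$. Summing over $I$, we get
\begin{equation}\label{eq:vdm}
  \E(1/W_S^*)\leq L^D(4\|h\|_\infty)^q.
\end{equation}

Now split the probability space according to the set $I$ that maximizes $W_I$ within $\{1,\dots,L\}$. Let $S$ be its complement and condition on $(\theta_j)_{j\in S}$. On the part considered, $W_I\geq W_S^*$. Since $T_k'$ has leading coefficient $k2^{k-1}$, the map from $(\theta_i)_{i\in I}$ to the moment vector has absolute Jacobian
$$D!\,2^q\,W_I\prod_{i\in I}w_i\geq D!\,2^qw_L^DW_S^*.$$
By B\'ezout's theorem, each point has at most $D!$ preimages with nonzero Jacobian. This part therefore contributes at most $\|h\|_\infty^D2^{-q}w_L^{-D}\E(1/W_S^*)$ to the density. Use \eqref{eq:vdm} and sum over the at most $L^D$ sets $I$. \qed

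\end{document}
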